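# On the Threshold Between Interpolation and Extrapolation in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-kernel formulas suggest that a network trained by gradient methods can only interpolate its data. A gap between the ranks of training and test tangent features has been proposed as a sign of this. We study when a network instead recovers its target everywhere. For any analytic model and target, and almost every sample of size $N$, we prove that a fit whose gradient kernel has rank less than $N$ equals the target on the whole input space. We then show that vanishing isotropic gradient noise, run to equilibrium, selects exact fits in deep networks with far more parameters than samples. For two-layer tanh networks with $p$ inputs and a narrow target, we locate the transition with its exact constant. Training extrapolates perfectly below the width $(p!)^{1/p}N^{1+1/p}/(p+1)$ and only interpolates above it, up to a factor $1+o(1)$. The critical sample size is asymptotically twice Watanabe's learning coefficient, whose growth with the width we determine in every input dimension.

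## 1 Introduction

An overparameterized network can fit its training set in many ways, and these fits disagree away from the data. In the infinite-width regime the choice among them is made by a fixed kernel [14]. Domingos [7] expressed the output of any model trained by gradient flow through a kernel accumulated along the training path, and concluded that such models essentially store their examples. Courtois, Morel and Arias [5] drew from this the question of whether neural networks can extrapolate.

Guo, He and Morel [13] extended the path-kernel formula to stochastic optimizers and related the generalization error to the null space of the final gradient kernel. Their experiments suggest a diagnostic: extrapolation fails when a test input increases the rank of the matrix of tangent features. In their account, noise changes the weights in the interpolation formula but not the mechanism of learning. Two questions remain. What does the rank of the gradient kernel prove about a trained network? And can noise make an overparameterized network find the target itself?

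Several theories come close to these questions. Sontag [18] showed that $2d+1$ generic samples identify an analytic model with $d$ parameters, and Grohs and Trödler [11] prove full-rank and stable-sampling results for tanh networks. Our interest is in $N\ll d$. Zhang et al. [21] treat that regime through the tangent rank, but their guarantee concerns the model linearized at a parameter that already represents the target. Buzaglo et al. [3] bound the in-distribution error of random interpolating networks when a narrow teacher exists. Martin, Biroli and Bach [15] compute recovery thresholds for quadratic networks in a high-dimensional limit.

Singular learning theory [19] attaches to a model and a target a volume exponent $\lambda$, the learning coefficient. It governs Bayesian learning as $N\to\infty$ at a fixed noise level. For tanh networks with one input and no biases it is known exactly and grows like the square root of the width [2]. With more inputs we know only of bounds and special cases [1]. In analog compression, a similar exponent counts the linear measurements needed for recovery [20]. Point evaluations of a network are not generic linear measurements, however, and the corresponding principle fails for general analytic models (Remark 4.5). We show that it holds asymptotically for wide two-layer tanh networks.

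Our results are the following.

- **The kernel rank certifies extrapolation** (Theorem 3.1). Almost surely, every interpolant either equals the target everywhere or has a gradient kernel of rank at least $N$. No assumption is made on the training algorithm or on realizability.

- **Noise makes deep networks extrapolate** (Theorem 4.2). With $H$ hidden layers, $O(p\lambda+H\lambda^2)$ samples suffice. For a fixed narrow target, this is at most a power of $d$ with exponent less than one.

- **For two-layer tanh networks the transition is sharp** (Theorem 4.3, our main result). At width $m$ it occurs at
$$N_c(m)=\frac{\big((p+1)!\,m\big)^{p/(p+1)}}{p!},\qquad\text{and}\qquad 2\lambda\sim N_c(m). \tag{1}$$
With one input, extrapolation survives up to about $N^2/2$ neurons, although $N$ neurons already fit arbitrary labels.

Section 2 fixes the setting. Section 3 treats the tangent rank, and Section 4 treats noisy training. Section 5 concludes. The appendices contain the determinant estimate behind the sharp threshold.

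## 2 Preliminaries

Let the model $f:\mathbb R^p\times\mathbb R^d\to\mathbb R$ and the target $f^*:\mathbb R^p\to\mathbb R$ be real analytic. The inputs $x_1,\dots,x_N$ are drawn independently from a distribution $\mathcal P$ that has a density and is supported in a closed ball $\mathcal X$. This ball may be arbitrarily small. The labels are $f^*(x_n)$. Put
$$g_\Theta=f(\cdot,\Theta)-f^*,\qquad R(\Theta)=\big(g_\Theta(x_n)\big)_{n\le N},\qquad L(\Theta)=|R(\Theta)|^2/N.$$
A parameter $\Theta$ is an *interpolant* if $R(\Theta)=0$. It is *exact* if $g_\Theta$ vanishes on all of $\mathbb R^p$, and *wrong* otherwise. We write $\mathcal E$ for the closed set of exact parameters.

A *network* with $H$ hidden layers and analytic activation $\sigma$ is the model
$$h^0=x,\qquad h^\ell=\sigma(W^\ell h^{\ell-1}+b^\ell)\quad(1\le\ell\le H),\qquad f=W^{H+1}h^H+b^{H+1}.$$
All its weights and biases are trained.

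### 2.1 Gradient kernel and rank gap

The gradient kernel at $\Theta$ is $\langle\nabla_\Theta f(x,\Theta),\nabla_\Theta f(x',\Theta)\rangle$. The *tangent functions* are the maps $x\mapsto\langle v,\nabla_\Theta f(x,\Theta)\rangle$ with $v\in\mathbb R^d$. They form a space of dimension
$$\rho(\Theta)=\dim\operatorname{span}\{\nabla_\Theta f(x,\Theta):x\in\mathbb R^p\}.$$
A nonzero analytic function vanishes only on a null set, so $\rho(\Theta)$ is also the rank of the kernel's integral operator on $L^2(\mathcal P)$.

The empirical tangent matrix $J(\Theta)$ has columns $\nabla_\Theta f(x_n,\Theta)$. Following [13], we say there is a *rank gap* at $x$ if appending the column $\nabla_\Theta f(x,\Theta)$ increases its rank.

### 2.2 Noisy training and the learning coefficient

Let $\Omega\subset\mathbb R^d$ be a closed ball whose interior meets $\mathcal E$. We consider the dynamics
$$\mathrm d\Theta_t=-\nabla L(\Theta_t)\,\mathrm dt+\varepsilon\sqrt{2/N}\,\mathrm dB_t,$$
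driven by a Brownian motion and reflected at $\partial\Omega$. Its equilibrium law is
$$\nu_\varepsilon(\mathrm d\Theta)=Z_\varepsilon^{-1}e^{-|R(\Theta)|^2/\varepsilon^2}\,\mathbf 1_\Omega(\Theta)\,\mathrm d\Theta.$$
A *limit law* is a weak limit point of $\nu_\varepsilon$ as $\varepsilon\to0$. Every limit law is carried by interpolants.

**Definition 2.1.** Training *extrapolates* if every limit law gives mass one to $\mathcal E$. It *only interpolates* if every limit law gives mass zero to $\mathcal E$.

In the first case the trained network converges to $f^*$ in probability, uniformly on every compact subset of $\mathbb R^p$.

The learning coefficient $\lambda$ is defined by
$$\operatorname{vol}\{\Theta\in\Omega:\|g_\Theta\|_{L^2(\mathcal X)}\le\varepsilon\}=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0).$$
Such an exponent exists by [19, Chapter 7]. The functions $g_\Theta$, $\Theta\in\Omega$, are bounded in every $C^j(\mathcal X)$. The Gagliardo–Nirenberg inequality therefore gives $\sup_{\mathcal X}|g_\Theta|\le C_\beta\|g_\Theta\|_{L^2(\mathcal X)}^\beta$ for every $\beta\in(0,1)$. So the supremum norm defines the same exponent, and
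$$Z_\varepsilon\ge e^{-N}\operatorname{vol}\{\Theta\in\Omega:\sup\nolimits_{\mathcal X}|g_\Theta|\le\varepsilon\}=\varepsilon^{2\lambda+o(1)}. \tag{2}$$
In estimates involving $\varepsilon$, constants may depend on the model, $\Omega$ and the sample.

**Lemma 2.2.** Let $\kappa>2\lambda$. Suppose that every wrong interpolant has a neighborhood $U$ with $\operatorname{vol}\{\Theta\in U:|R|\le\varepsilon\}=O(\varepsilon^\kappa)$. Then training extrapolates.

*Proof.* Let $A\subset\Omega\setminus\mathcal E$ be compact. Near a point that is not an interpolant, $|R|$ is bounded below. A finite cover thus gives the same volume bound on $A$, and
$$\int_Ae^{-|R|^2/\varepsilon^2}\,\mathrm d\Theta=\int_0^\infty\operatorname{vol}\{\Theta\in A:|R|\le\varepsilon\sqrt t\}\,e^{-t}\,\mathrm dt \tag{3}$$
is $O(\varepsilon^\kappa)$. By (2), $\nu_\varepsilon(A)\to0$. ∎

## 3 Tangent rank and exact extrapolation

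### 3.1 A dichotomy for analytic models

For generic labels, Sard's theorem shows that $J$ has full rank at every interpolant [4]. Our labels are determined by the target, so we apply transversality to the inputs instead.

**Theorem 3.1 (Rank dichotomy).** Almost surely, the following hold for all $\Theta\in\mathbb R^d$.

(a) The vectors $\nabla_\Theta f(x_n,\Theta)$, taken over those $n$ with $g_\Theta(x_n)=0$ and $\nabla_xg_\Theta(x_n)\neq0$, are linearly independent.

(b) If $\Theta$ is wrong, then $g_\Theta$ vanishes at no more than $\rho(\Theta)$ training inputs.

In particular, every interpolant with $\rho(\Theta)<N$ is exact.

*Proof.* Fix $I\subset\{1,\dots,N\}$ and multi-indices $(\gamma_n)_{n\in I}$. Consider
$$F(\Theta,x_1,\dots,x_N)=\big(\partial_x^{\gamma_n}g_\Theta(x_n)\big)_{n\in I}$$
on the open set where $\nabla_x\partial_x^{\gamma_n}g_\Theta(x_n)\ne0$ for all $n\in I$. Moving $x_n$ changes only the $n$-th component, so $F$ is a submersion.

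By the parametric transversality theorem [12, Chapter 2], for almost every sample, zero is a regular value of $F$ as a function of $\Theta$ alone. This means that at every zero of $F$ in the open set, the vectors
$$\partial_x^{\gamma_n}\nabla_\Theta f(x_n,\Theta),\qquad n\in I, \tag{4}$$
are independent. There are countably many choices of $I$ and $(\gamma_n)$, so this holds for all of them at once. Taking every $\gamma_n=0$ proves (a).

Now let $\Theta$ be wrong, and let $I$ index the zeros of $g_\Theta$ in the sample. By analyticity, $g_\Theta$ has a finite order $j_n\ge1$ at each of them. Choose $\gamma_n$ with $|\gamma_n|=j_n-1$ and $\nabla_x\partial_x^{\gamma_n}g_\Theta(x_n)\neq0$. The vectors (4) are then independent. They are derivatives of $x\mapsto\nabla_\Theta f(x,\Theta)$, so they lie in a space of dimension $\rho(\Theta)$. This proves (b). ∎

The bound is optimal, since a linear model with $N$ independent features fits any labels and has $\rho=N$. The theorem turns the diagnostic of [13] into a certificate that needs only one unlabeled test point.

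**Corollary 3.2.** Let $\Theta$ be an interpolant produced by any algorithm, and let $x$ be an independent test input with a density. Almost surely, if $\operatorname{rank}J(\Theta)<N$ and there is no rank gap at $x$, then $\Theta$ is exact.

*Proof.* If $\operatorname{rank}J<\rho$, some nonzero tangent function vanishes on the sample. It is almost surely nonzero at $x$, which creates a gap. Without a gap we therefore have $\rho=\operatorname{rank}J<N$. ∎

We also record a counting principle of the kind used in [18].

**Corollary 3.3.** Let $\psi_1,\dots,\psi_j$ be jointly analytic in $x$ and in $d'$ real parameters. Almost surely, the following hold for all parameter values.

(a) If $\psi_1$ is not the zero function, it vanishes at no more than $d'$ training inputs.

(b) If $\psi_1,\dots,\psi_j$ are linearly independent, so are their restrictions to any $d'+j$ training inputs.

*Proof.* Part (a) is Theorem 3.1(b) with target zero. For (b), apply (a) to each family $\psi_i+\sum_{l\ne i}c_l\psi_l$, which has $d'+j-1$ parameters. ∎

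### 3.2 The empirical tangent matrix of a deep network

For networks, a sufficiently small rank on the training set is already a certificate.

**Theorem 3.4.** Let $f$ be a network with $H$ hidden layers of arbitrary widths, and let $f^*$ be nonconstant. Let $s\ge1$ be an integer with
$$N>s(p+3)+(H-1)s(s+1). \tag{5}$$
Almost surely, every interpolant with $\operatorname{rank}J\le s$ is exact.

*Proof.* The hidden layers of a network of width $s$ have $d'=s(p+1)+(H-1)s(s+1)$ parameters, and (5) says that $N\ge d'+2s+1$.

Let $\Theta$ be an interpolant with $\operatorname{rank}J\le s$, and put $I=\{n:\nabla_xf(x_n,\Theta)\ne0\}$. Almost surely $\nabla f^*(x_n)\neq0$ for all $n$. Hence $\nabla_xg_\Theta(x_n)\ne0$ for $n\notin I$, and Theorem 3.1(a) gives
$$|I|\ge N-s\ge d'+s+1.$$

Let $V_\ell$ be the space of functions spanned by $1$ and the neurons of layer $\ell$. By the chain rule, $\nabla_{b^{\ell+1}}f(x_n,\Theta)\ne0$ for $n\in I$. Choose a vector $e$ such that $\zeta=\langle e,\nabla_{b^{\ell+1}}f\rangle$ is nonzero at all these inputs. For every $\psi\in V_\ell$, the product $\zeta\psi$ is a tangent function, obtained from a rank-one variation of $(W^{\ell+1},b^{\ell+1})$. It follows that the restriction of $V_\ell$ to $\{x_n:n\in I\}$ has dimension at most $s$.

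We prove by induction that $V_\ell$ is spanned by $1$ and the $\ell$-th layer of a network of width $s$. Any $s$ neurons of layer $\ell$ form the $\ell$-th layer of such a network. This is clear for $\ell=1$, and follows from the induction hypothesis for $\ell>1$. If $\dim V_\ell>s$, we can choose $s$ neurons that are independent together with $1$. By Corollary 3.3(b), these $s+1$ functions stay independent on $\{x_n:n\in I\}$, a contradiction. So $\dim V_\ell\le s$, and $V_\ell$ is spanned by $1$ and $s$ of its neurons, possibly repeated. This completes the induction.

Since $f(\cdot,\Theta)\in V_H$, the function $g_\Theta$ belongs to a fixed family with $d'+s+1<N$ parameters. Corollary 3.3(a) gives $g_\Theta\equiv0$. ∎

## 4 Extrapolation by noisy training

Throughout this section, $f$ is a network whose hidden layers have width $m$. The target is a nonconstant network with the same depth and activation and with width $k\le m$. Let $r$ be its number of parameters. We assume that the parameter $\Theta^*$ obtained by padding it with zeros lies in the interior of $\Omega$.

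### 4.1 Deep networks

Exact fits occupy a relatively large volume because spare neurons can cancel each other. The next lemma measures this by a Taylor expansion, the mechanism behind the Vandermonde singularities of [1, 2].

**Lemma 4.1.** Put $P=p+(H-1)k$ and $K=1+(H-1)k$. For every integer $q\ge1$,
$$2\lambda\le r+\frac1q\left[mP+K\binom{q+P}{P+1}\right]. \tag{6}$$

*Proof.* Call the target's neurons *main* and the others *spare*. Let $\xi(x)\in\mathbb R^P$ list $x$ and the target's activations in layers $1,\dots,H-1$. For small $t>0$, impose three restrictions.

1. The $r$ parameters of the target lie within $t^q$ of their true values.
2. The $(m-k)P$ weights from the input and the main neurons into spare neurons lie in $[-t,t]$.
3. The spare biases and the weights between spare neurons lie in a fixed small box around zero.

If the main neurons took their target values, spare neuron $i$ would output
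$$\hat h_i(x)=\sum_{|\gamma|<q}c_{i\gamma}t^{|\gamma|}\xi(x)^\gamma+O(t^q)\qquad\text{on }\mathcal X.$$
The coefficients $c_{i\gamma}$ and the constant in the remainder are uniformly bounded.

The remaining weights go from spare neurons to $K$ units, namely the output and the main neurons of layers $2,\dots,H$. For each such unit, take its weight vector $a$ in a fixed small ball around zero, and require
$$\Big|\sum_ia_ic_{i\gamma}\Big|\le t^{q-|\gamma|}\qquad(|\gamma|<q). \tag{7}$$
The set of such $a$ has volume at least $ct^S$, where
$$S=\sum_{|\gamma|<q}(q-|\gamma|)=\binom{q+P}{P+1}.$$
To see this, cover the image of the ball of half the radius, under the linear forms in (7), by $O(t^{-S})$ boxes with sides $t^{q-|\gamma|}$. One box has a preimage of volume at least $ct^S$. Subtracting one of its points from that preimage gives vectors satisfying (7).

By (7), $\sum_ia_i\hat h_i=O(t^q)$. Induction over the layers shows that each main neuron is within $O(t^q)$ of its target value and each spare neuron is within $O(t^q)$ of $\hat h_i$. Thus $\sup_{\mathcal X}|g_\Theta|=O(t^q)$ on a subset of $\Omega$ of volume at least $ct^{qr+mP+KS}$. This gives (6). ∎

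**Theorem 4.2.** If
$$N>2\lambda(p+3)+2\lambda(2\lambda+1)(H-1),$$
then training extrapolates almost surely. In particular this holds when $N\ge C\,d^{P/(P+1)}$, where $C$ depends only on $p$, $k$ and $H$.

*Proof.* Integrating over the output bias shows that $2\lambda\ge1$. Apply Theorem 3.4 with $s=\lfloor2\lambda\rfloor$. At every wrong interpolant, $s+1$ components of $R$ are then part of a local coordinate system. Lemma 2.2 applies with $\kappa=s+1$.

For the last statement, take $q=\lceil m^{1/(P+1)}\rceil$ in (6), which gives $\lambda=O(m^{P/(P+1)})$. Finally, $d$ has order $m$ when $H=1$ and order $m^2$ when $H\ge2$. ∎

### 4.2 The sharp threshold for two-layer networks

Now let $\sigma=\tanh$ and
$$f(x,\Theta)=a_0+\sum_{i=1}^ma_i\,\sigma(w_i\cdot x+b_i).$$
The inverse of the function $N_c$ in (1) is
$$m_c(N)=\frac{(p!)^{1/p}}{p+1}\,N^{1+1/p}.$$

**Theorem 4.3 (Sharp threshold).** Fix $p$, $k$ and $\delta\in(0,1)$. There is $m_0=m_0(p,k,\delta)$ such that the following hold for all $m\ge m_0$.

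(a) If $N\ge(1+\delta)N_c(m)$, then almost surely training extrapolates.

(b) If $N\le(1-\delta)N_c(m)$, then almost surely training only interpolates. Moreover, under every limit law, almost every network has a rank gap at almost every input.

In addition, $2\lambda/N_c(m)\to1$ as $m\to\infty$.

Both parts rest on one estimate. For a neuron $\omega=(w,b)$, put $\varphi(\omega)=(\sigma(w\cdot x_n+b))_{n\le N}$. For $M\ge N$ neurons, put
$$\Phi=[\varphi(\omega_1),\dots,\varphi(\omega_M)],\qquad\Delta=\det(\Phi\Phi^\top)^{1/2}.$$
The singular value decomposition shows that, for bounded $A\subset\mathbb R^M$ and every $y\in\mathbb R^N$,
$$\operatorname{vol}\{a\in A:|\Phi a-y|\le\varepsilon\}\le C_A\,\varepsilon^N/\Delta. \tag{8}$$

**Proposition 4.4.** There are numbers $D_N$, depending only on $N$ and $p$, with $D_N/m_c(N)\to1$, such that almost surely:

(a) the image under $\varphi$ of any nonempty open set spans $\mathbb R^N$;

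(b) $\Delta^{-c}$ is locally integrable on $(\mathbb R^{p+1})^M$ whenever $0<c<(M-N)/D_N$.

The proof is in Appendix B.

*Proof of Theorem 4.3.* For $H=1$, inequality (6) reads
$$2\lambda\le r+\frac{mp}q+\frac1{p+1}\binom{q+p}p.$$
Choosing $q=\lceil((p+1)!\,m)^{1/(p+1)}\rceil$ gives
$$2\lambda\le(1+o(1))N_c(m). \tag{9}$$

**Part (a).** Put $\mu=m/m_c(N)$. Then $\mu\le(1+\delta)^{-1}$ and
$$N_c(m)=N\mu^{p/(p+1)}\le N\sqrt\mu. \tag{10}$$
All terms $o(1)$ in this part tend to zero as $m\to\infty$, uniformly over the admissible $N$. Set
$$j=\lfloor N/(2p+3)\rfloor,\qquad s=j(p+2).$$
For large $m$, the number $N$ is large and $s\ge N/2$.

Let $\Theta$ be a wrong interpolant. We claim that it has $j$ neurons with $a_i\ne0$ and $w_i\ne0$ whose parameters $\omega_i$ are distinct up to sign. Otherwise, after merging neurons and absorbing constants, $f(\cdot,\Theta)$ would be a network of width $j-1$. That family has fewer than $N$ parameters, so Corollary 3.3(a) would make $\Theta$ exact.

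Let $z\in\mathbb R^s$ collect the parameters $(a_i,w_i,b_i)$ of these $j$ neurons. By Lemma A.1(c), their $s$ tangent functions are independent. Up to the nonzero factors $a_i$, these functions depend on only $j(p+1)$ parameters. Since $N\ge j(p+1)+s$, Corollary 3.3(b) shows that they remain independent on the sample. We can therefore write
$$R=G(z)+\Phi a+a_0\mathbf 1-\big(f^*(x_n)\big)_{n\le N},$$
where $G$ is an immersion near the given $z$. Here $\Phi$ and $a$ refer to the other $M=m-j$ neurons.

Take a small product neighborhood $U$ of $\Theta$, and fix the inner parameters $\omega$ of those $M$ neurons. We bound the volume of the corresponding slice of $\{|R|\le\varepsilon\}$ in two ways.

- Integrating first over $z$ gives $C\varepsilon^s$, because $G$ is locally bi-Lipschitz.
- If $M\ge N$, integrating first over $a$ gives $C\varepsilon^N/\Delta$, by (8).

Let $c=\max\{0,(m-2N)/D_N\}$. Since $N/m_c(N)\to0$, we have $c=\mu+o(1)$, and so $c<1$ for large $m$. If $c>0$, then $M>N$ and $c<(M-N)/D_N$. A weighted geometric mean of the two bounds, together with Proposition 4.4(b), gives
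$$\operatorname{vol}\big(U\cap\{|R|\le\varepsilon\}\big)\le C\varepsilon^{(1-c)s+cN}\int\Delta^{-c}\,\mathrm d\omega=O\big(\varepsilon^{N(1+c)/2}\big).$$
If $c=0$, the first bound alone gives the same conclusion.

By (9) and (10),
$$\frac{N(1+c)}2-2\lambda\ \ge\ N\left[\frac{(1-\sqrt\mu)^2}2-o(1)\right].$$
This is positive for large $m$, because $\mu\le(1+\delta)^{-1}$. Lemma 2.2 proves (a).

**Part (b).** Here $m_c(N)\le(1-\delta)m$. Since $N+D_N\sim m_c(N)$, for large $m$ all admissible $N$ satisfy $m>N+D_N$ and $m\ge k+N$.

Start from $\Theta^*$ and slightly move the inner parameters of $N$ spare neurons, keeping their outer weights at zero. By Proposition 4.4(a), we can make their feature vectors independent. This gives an interpolant in the interior of $\Omega$ at which $R$ is a submersion. Hence $Z_\varepsilon\ge c_0\varepsilon^N$ for some $c_0>0$ and all small $\varepsilon$.

Now apply (8) to all $m$ neurons and integrate as in (3). For fixed $\omega=(\omega_1,\dots,\omega_m)$,
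$$\int e^{-|R|^2/\varepsilon^2}\,\mathbf 1_\Omega\,\mathrm da\,\mathrm da_0\le C\varepsilon^N/\Delta(\omega). \tag{11}$$
So the $\omega$-marginal of $\nu_\varepsilon$ has density at most $C/\Delta$, uniformly for small $\varepsilon$. This bound is locally integrable by Proposition 4.4(b). The $\omega$-marginal of every limit law is therefore absolutely continuous.

Under such a law, almost surely all $w_i$ are nonzero, and the neurons differ up to sign from each other and from those of the target. The target is nonconstant, so Lemma A.1(c) shows that the network is wrong. The same lemma gives $\rho\ge m>N$. As in the proof of Corollary 3.2, there is then a rank gap at almost every input.

**The learning coefficient.** Take $N=\lfloor(1-\delta)N_c(m)\rfloor$ and any sample for which Proposition 4.4 holds. Integrating (11) gives $Z_\varepsilon=O(\varepsilon^N)$, so (2) implies $2\lambda\ge N$. Since $\delta$ is arbitrary, this and (9) give $2\lambda\sim N_c(m)$. ∎

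### 4.3 Discussion

The transition comes from a competition between two volumes. Fitting $N$ labels separately to precision $\varepsilon$ leaves a volume of order $\varepsilon^N$. Matching the target everywhere leaves a volume of order $\varepsilon^{2\lambda}$. Most of the proof is needed to exclude a third possibility, namely degenerate fits that occupy more volume than either. For other models this possibility occurs.

**Remark 4.5.** Let $f(x,\Theta)=(\Theta\cdot x)^j$ and $f^*=0$, so that $2\lambda=p/j$. For every $N<p$, the limit law is uniform on $\{\Theta\in\Omega:\Theta\cdot x_n=0\text{ for all }n\}$. Training therefore only interpolates, even when $N$ is almost $j$ times $2\lambda$.

The results of this section concern equilibrium in a bounded parameter set, with $\varepsilon\to0$ at fixed $m$ and $N$. They do not bound the training time or say how small $\varepsilon$ must be. The noise is also isotropic, whereas the mini-batch noise studied in [13] vanishes at every interpolant. The results of Section 3 apply to any optimizer.

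## 5 Conclusion

For analytic models and targets, the rank of the gradient kernel gives a rigorous test of extrapolation. A wrong fit of $N$ labels needs at least $N$ tangent dimensions, so a fit that uses fewer is the target itself.

Vanishing isotropic noise selects exact fits in deep networks with $N\ll d$. For two-layer tanh networks it does so up to the width $(p!)^{1/p}N^{1+1/p}/(p+1)$. Beyond that width the fit is wrong, and the rank gap proposed in [13] appears at almost every input. Whether the threshold $N\sim2\lambda$ also holds for deeper networks remains open, since Theorem 4.2 loses a square in $\lambda$.

## Appendix A. Properties of tanh

Part (c) below is a known independence result [9]. We include its short proof.

**Lemma A.1.** Let $\sigma=\tanh$.

(a) Every real zero of every derivative $\sigma^{(j)}$, $j\ge0$, is simple.

(b) If $w\ne0$, the functions $x^\gamma\sigma^{(j)}(w\cdot x+b)$, over all $\gamma$ and $j\ge0$, are linearly independent.

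(c) Let $u_i=w_i\cdot x+b_i$ be nonconstant and distinct up to sign. Then the functions $1$, $\sigma(u_i)$, $\sigma'(u_i)$, and the products of $\sigma'(u_i)$ with the coordinates of $x$, are linearly independent.

*Proof.* We have $\sigma^{(j)}=Q_j(\sigma)$, where $Q_0(t)=t$ and $Q_{j+1}=(1-t^2)Q_j'$. By induction and Rolle's theorem, $Q_j$ has degree $j+1$ and has $j+1$ simple roots in $[-1,1]$. Since $\sigma'>0$, this proves (a).

The degrees of the $Q_j$ are distinct, and $\tanh(w\cdot x+b)$ is transcendental over the rational functions of $x$. This proves (b).

For (c), suppose that $\sum_i[a_i\sigma(u_i)+A_i(x)\sigma'(u_i)]$ is constant, with each $A_i$ affine. Discard the indices with $(a_i,A_i)=(0,0)$, and suppose that some remain. On a generic line we have $u_i=\alpha_it+\beta_i$ with $\alpha_i\neq0$. These restrictions remain distinct up to sign, and each nonzero $A_i$ remains nonzero.

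Choose $i$ with $|\alpha_i|$ maximal, and put $t_0=(-\beta_i+\mathrm i\pi/2)/\alpha_i$. Another neuron $l$ has a pole at $t_0$ only if $\beta_l/\alpha_l=\beta_i/\alpha_i$ and $\alpha_l/\alpha_i$ is an odd integer. By maximality this would give $u_l=\pm u_i$. So only term $i$ can be singular at $t_0$.

Its double pole forces $A_i(t_0)=0$. Since $A_i$ is real affine and $t_0$ is not real, $A_i=0$. The remaining simple pole forces $a_i=0$, a contradiction. ∎

## Appendix B. Proof of Proposition 4.4

We work with complex neurons, because integrability estimates are stable under perturbation in the complex domain. We use three known facts.

**(F1)** If a holomorphic function $u$ has order at most $j\ge1$ at a point, then $|u|^{-2c}$ is integrable near that point for $0<c<1/j$ [6, Section 1].

**(F2)** Let $0<c<c'$, and suppose that $u$ is holomorphic and $|u|^{-2c'}$ is integrable near $z_0$. Then there is a neighborhood $U$ of $z_0$ such that $\int_U|v|^{-2c}$ is bounded uniformly over all holomorphic $v$ sufficiently close to $u$. Closeness refers to locally uniform convergence on a fixed domain containing $z_0$. This is the semicontinuity theorem of Demailly and Kollár [6, Theorem 0.2].

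**(F3)** Let $G$ be a finite tuple of real analytic functions. If $|G|^{-2c}$ is integrable on a complex neighborhood of a real point, then $|G|^{-c}$ is integrable on a real neighborhood. This is the inequality between real and complex log canonical thresholds [17]. Indeed, on a real log resolution, $|G|$ and the Jacobian are locally comparable to monomials $|y^a|$ and $|y^b|$. Complex integrability forces $ca_i<b_i+1$ for every $i$, which is the condition for real integrability.

The argument bounds a product over a basis of functions, as in the basis-type divisors of Fujita and Odaka [8]. From this we deduce a volume bound of the type known as Oberlin's curvature condition [10, 16].

Let $q$ and $q'$ be the least nonnegative integers with
$$\binom{q+p}p\ge N,\qquad\binom{q'+p+1}{p+1}\ge N.$$
Define
$$D=D_N=1+\max\left\{\frac q{p+1}\binom{q+p}p,\ \ N,\ \ Nq'+(p+1)(q+1)\right\}.$$
As $N\to\infty$, we have $q\sim(p!N)^{1/p}$, $\binom{q+p}p\sim N$ and $q'=O(N^{1/(p+1)})$. The first entry dominates, and $D_N\sim m_c(N)$.

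Choose rationally independent numbers $\vartheta_1,\dots,\vartheta_p\in(1,1+\frac1{q+1})$, and order the multi-indices by their weights $\vartheta\cdot\gamma$. Those with $|\gamma|\le q$ precede all others. Let $\Gamma$ consist of the first $N$, so that $|\gamma|\le q$ on $\Gamma$. Almost surely,
$$\text{the matrix }(x_n^\gamma)_{n\le N,\ \gamma\in\Gamma}\text{ is invertible}. \tag{12}$$

For $\alpha\in\mathbb C^N$, put $h_\alpha(w,b)=\sum_n\alpha_n\sigma(w\cdot x_n+b)$. This function is holomorphic near $\mathbb R^{p+1}$. For $|\gamma|\le j$,
$$\partial_w^\gamma\partial_b^{\,j-|\gamma|}h_\alpha=\sum_n\alpha_n\,x_n^\gamma\,\sigma^{(j)}(w\cdot x_n+b). \tag{13}$$

**Step 1: orders of vanishing.** Suppose that all derivatives of $h_\alpha$ of orders $q$ and $q+1$ vanish at a real point. By (12) and (13),
$$\alpha_n\sigma^{(q)}(w\cdot x_n+b)=\alpha_n\sigma^{(q+1)}(w\cdot x_n+b)=0\qquad\text{for all }n.$$
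Lemma A.1(a) gives $\alpha=0$. Thus for $\alpha\ne0$, the function $h_\alpha$ has order at most $q+1$ at every real point. In particular it cannot vanish on an open set, which proves Proposition 4.4(a).

Away from $w=0$ we can say more. The functions $x^\gamma\sigma^{(j)}(w\cdot x+b)$ with $|\gamma|\le j\le q'$ number $\binom{q'+p+1}{p+1}\ge N$. For $w\ne0$ they are independent by Lemma A.1(b), and they depend on $p+1$ parameters. If $N>p+1$, apply Corollary 3.3(b) to $N-p-1$ of them. By (13), almost surely, at every real point with $w\ne0$,
$$\dim\{\alpha:\operatorname{ord}h_\alpha>q'\}\le p+1. \tag{14}$$
This bound is trivial if $N\le p+1$.

**Step 2: products over a basis.** Fix a real point $\omega_0=(w_0,b_0)$ and a basis $e_1,\dots,e_N$ of $\mathbb C^N$. We claim that there are vectors
$$e_i'=e_i+\sum_{l<i}T_{il}e_l \tag{15}$$
such that, with $u=\prod_ih_{e_i'}$, the function $|u|^{-2c}$ is integrable near $\omega_0$ for all $0<c<1/(D-1)$.

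If $w_0\neq0$, take $T=0$. By (14), at most $p+1$ factors have order greater than $q'$, and those have order at most $q+1$. So $u$ has order at most $Nq'+(p+1)(q+1)\le D-1$, and (F1) applies.

If $w_0=0$, expand
$$h_\alpha(w,b)=\sum_\gamma\Big(\sum_n\alpha_nx_n^\gamma\Big)\frac{w^\gamma}{\gamma!}\,\sigma^{(|\gamma|)}(b).$$
The *leading index* of $\alpha\ne0$ is the first $\gamma$ for which the inner sum is nonzero. By (12) it belongs to $\Gamma$. Gaussian elimination produces vectors of the form (15) with distinct leading indices, and these indices exhaust $\Gamma$.

Put $B=\sum_{\gamma\in\Gamma}\gamma$. As $t\downarrow0$,
$$t^{-\vartheta\cdot B}\,u(t^{\vartheta_1}w_1,\dots,t^{\vartheta_p}w_p,b)\ \longrightarrow\ u_0(w,b)=C\,w^B\prod_{\gamma\in\Gamma}\sigma^{(|\gamma|)}(b),$$
locally uniformly near $(0,b_0)$, with $C\neq0$. By the symmetry among the $p+1$ numbers $\gamma_1,\dots,\gamma_p,q-|\gamma|$,
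$$B_i\le\sum_{|\gamma|\le q}\gamma_i=\frac q{p+1}\binom{q+p}p\le D-1.$$
By Lemma A.1(a), the factor depending on $b$ has order at most $N\le D-1$ at $b_0$. The variables separate, so $|u_0|^{-2c}$ is integrable near $\omega_0$ for all $c<1/(D-1)$.

For each such $c$, (F2) gives the same integrability for the rescaled function when $t$ is small. The rescaling is an invertible linear map that fixes $\omega_0$, so it holds for $u$ as well. This proves the claim.

**Step 3: neurons whose features lie in a box.** We claim that each real point $\omega_0$ has a bounded complex neighborhood $U$ such that
$$\operatorname{vol}\{\omega\in U:|h_{e_i}(\omega)|\le\tau_i\text{ for all }i\}\le C\Big(\prod_i\tau_i\Big)^{2/D} \tag{16}$$
for all orthonormal bases $e$ of $\mathbb C^N$ and all $0<\tau_1\le\dots\le\tau_N$.

Fix an orthonormal basis $e^0$, and take the coefficients $T$ given by Step 2. For $e$ near $e^0$, use the same $T$ in (15) and call the resulting product $u_e$. By (F2), $\int|u_e|^{-2/D}$ over a fixed neighborhood of $\omega_0$ is bounded uniformly for such $e$.

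On the set in (16), the ordering of the $\tau_i$ gives $|h_{e_i'}|\le C\tau_i$, and hence $|u_e|\le C\prod_i\tau_i$. Markov's inequality proves (16) for $e$ near $e^0$. The set of orthonormal bases is compact, so finitely many such neighborhoods cover it. Intersecting the corresponding neighborhoods of $\omega_0$ proves the claim.

**Step 4: the determinant.** Fix $M$ real neurons, and choose complex balls $U_1,\dots,U_M$ around them on which (16) holds. On their product, put
$$\Delta^2=\sum_{|I|=N}|\det\Phi_I|^2,$$
where $\Phi_I$ consists of the columns indexed by $I$. By the Cauchy–Binet formula, this extends the real definition. By Step 1 the minors do not all vanish identically, so $\{\Delta=0\}$ is a null set.

Suppose that $0<\Delta\le v$, and choose $I$ maximizing $|\det\Phi_I|$. By Cramer's rule, every other column equals $\Phi_I\zeta$ for a vector $\zeta$ whose entries have modulus at most one. The singular value decomposition of $\Phi_I$ places all these columns in a box of the form appearing in (16). That box depends only on $\Phi_I$ and satisfies
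$$\prod_i\tau_i=N^{N/2}|\det\Phi_I|\le N^{N/2}v.$$

Fix the neurons in $I$, and apply (16) to each of the other $M-N$ neurons. Integrating over the fixed neurons and summing over $I$ gives
$$\operatorname{vol}\{\omega\in U_1\times\dots\times U_M:\Delta\le v\}\le Cv^{2(M-N)/D}.$$
Thus $\Delta^{-2c}$ is integrable on this product whenever $0<c<(M-N)/D$. Applying (F3) to the tuple of minors proves Proposition 4.4(b). ∎
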